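# Duality Gap Bounds for Quadratic Programs in Terms of Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Megretski proved that semidefinite relaxation overestimates the maximum of a quadratic form over an intersection of $n>60$ symmetric slabs by a factor of at most $2\log n$. This paper shows that, for a bounded intersection, the factor is controlled by the *index* $k=n-p$, where $p$ is the number of non-negative eigenvalues of the form. On a hypercube of any dimension, $k$ is the number of negative eigenvalues.

The factor is at most $2\log(k+1)$ for $k\ge 60$, and at most $2\log k-5\log\log k+O(1)$ as $k\to\infty$. The second bound is optimal up to an additive term $2\log\log\log k+O(1)$. Versions are proven for concentric ellipsoids, and for forms whose index becomes small after multiples of the constraints are added. A nearly sharp Grothendieck inequality for subspaces of $\ell_\infty^n$ of given codimension follows.

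## 1. Introduction

Two classical results describe the quality of semidefinite relaxation on a hypercube. If the form being maximized is positive semidefinite, the relaxation errs by a factor of at most $\pi/2$ (Nesterov [12]). If the form is arbitrary, the factor is at most $2\log n$ for $n>60$, and this remains true for any intersection of $n$ symmetric slabs (Megretski [10, Theorem 4.7]). A single large negative eigenvalue destroys the hypothesis of the first result. It is natural to ask how much it really costs.

The answer given here is that the logarithm counts only the directions in which the program differs from maximization of a convex form over a cube. Their number $k$ is called the index, and it is less than $n$ for every non-trivial slab program. Theorem 3.1 gives an explicit bound in terms of $k$ which equals $\pi/2$ for $k=0$, is less than $3.22$ for $k=1$, and is at most $2\log(k+1)$ for $k\ge60$. It therefore contains both classical results.

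The main result, Theorem 4.5, lowers the bound to
$$2\log k-5\log\log k+O(1).$$
Even when $k$ is close to $n$, this is smaller than the value $2\log n-\log\log n+O(1)$ which the expected maximum of $n$ squared Gaussian variables provides. The theorem also covers ellipsoids and allows any number of additional negative eigenvalues of controlled size. Neither of the coefficients $2$ and $5$ can be improved. An additive term $2\log\log\log k+O(1)$ remains undetermined.

Section 2 defines the index, reviews earlier bounds, and assigns weights to the constraints. Section 3 proves the explicit bound with a single Gaussian vector. Section 4 proves the main theorem with a Brownian motion, and then turns to consequences and lower bounds.

### Notation and Terminology

All matrices are real, a prime denotes the transpose, and $S_m$ is the space of symmetric $m$-by-$m$ matrices with the semidefinite order. The Euclidean, operator and Frobenius norms are written $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are natural. The letters $c,C$ stand for positive absolute constants which may change from line to line.

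Expectation is denoted by $\mathbf E$, and $\zeta$ is a standard Gaussian variable with density $\phi$. For $k,\beta\ge16$ let
$$\rho_1(k)=2\log k-5\log\log k,\qquad \rho_2(\beta)=2\log\beta-\log\log\beta .$$
Both functions are positive and increasing in this range.

## 2. The Index of a Quadratic Program

This section introduces the parameters in which the duality gap will be estimated.

### 2.1. Definitions and Known Bounds

**2.1.1. The Program and Its Relaxation.** Let $P\in S_m$, and let $A_i$ be an $r_i$-by-$m$ matrix for $i=1,\dots,n$. Put $N=\sum r_i$ and
$$J_*=\max\{v'Pv:\ |A_iv|\le1\ \ \forall i\},\tag{1}$$
$$\hat J_*=\max\{\mathrm{tr}[PX]:\ X\ge0,\ \mathrm{tr}[A_iXA_i']\le1\ \ \forall i\}.\tag{2}$$
When all $r_i=1$, (1) is called a *slab program*. This is the setting of [10, Theorem 4.7]. A *hypercube program* is a slab program with $m=n$ and $A_iv=v_i$.

The feasible set is assumed to be bounded, that is, $\sum A_i'A_i>0$. If it is unbounded and $J_*<\infty$, one can first maximize over the common kernel of the $A_i$. This gives a bounded program on the quotient space with the same $J_*$ and $\hat J_*$. It is also assumed that $\hat J_*>0$, since otherwise there is nothing to estimate. Thus $P$ has a positive eigenvalue.

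**2.1.2. Index and Type.**

**Definition 2.1.** *The* index *of (1) is $N-p$, where $p$ is the number of non-negative eigenvalues of $P$. For an integer $k\ge0$ and a real $\beta\ge0$, the program has* type $(k,\beta)$ *if there exist $\tau_i\ge0$ with $\sum\tau_i\le\beta\hat J_*$ such that $P+\sum\tau_iA_i'A_i$ has at least $N-k$ non-negative eigenvalues.*

Type $(k,0)$ means that the index is at most $k$. A program keeps its type when $k$ or $\beta$ is increased.

**Example 2.2.** *The index of a slab program is at most $n-1$. If $P$ has $j$ negative eigenvalues and is maximized over a hypercube subject to $l$ homogeneous linear equations, the index is at most $j+l$. A hypercube program has type $(k,\beta)$ whenever at most $k$ eigenvalues of $P$ are smaller than $-\beta\hat J_*/n$.*

**2.1.3. Earlier Bounds.** Nemirovski, Roos and Terlaky [11] proved $\hat J_*\le2\log(2n\mu)J_*$ with $\mu=\min\{n,\max r_i\}$. Megretski [10] obtained the factor $2\log n$ for slab programs with $n>60$, and showed that no constant factor is possible. The order $\log n$ is attained on hypercubes [2]. For the narrower class of hypercube programs with zero diagonal, Wu and Yang [15, Theorem 5.1] placed the worst ratio between $\log n-5\log\log n-\log\log\log n-O(1)$ and $\log n-\log\log n+O(1)$.

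Bounds independent of $n$ are known for $k=0$. Type $(0,0)$ is Nesterov's case [12]. Type $(0,\beta)$ is the domain of the truncation method of [2, 3], with matching examples in [5] and sharp leading constants for graphs in [15]. No novelty is claimed here for hypercube programs with $k=0$.

For $P\ge0$ and $k>0$, the closest results are those of Kislyakov [6] and Pisier [14]. They extend Grothendieck's theorem to subspaces of $L_\infty$ with a reflexive annihilator, with constants depending on the geometry of the annihilator. The bounds below allow indefinite forms and identify the first two terms of the dependence on $k$.

### 2.2. Preliminary Transformations

**2.2.1. A Normal Form.** Write $x\in\mathbf R^N$ as $(x_1,\dots,x_n)$ with $x_i\in\mathbf R^{r_i}$, and split matrices with $N$ rows in the same way. For non-negative weights $w_i$ let
$$\|x\|_\infty=\max_i|x_i|,\qquad \langle x,z\rangle_w=\sum w_ix_i'z_i,\qquad\|x\|_w^2=\langle x,x\rangle_w .$$
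Let $A$ be the matrix with blocks $A_i$ and let $L$ be its range. Define a quadratic form on $L$ by $Q(Av)=v'Pv$. Homogeneity gives
$$Q(x)\le J_*\|x\|_\infty^2\quad\forall\,x\in L.\tag{3}$$
The number $\hat J_*$ is the maximum of $\mathbf EQ(x)$ over random $x\in L$ with $\mathbf E|x_i|^2\le1$ for all $i$. If the program has type $(k,\beta)$, there is a subspace $L_0\subset L$, of codimension at most $k$ in $\mathbf R^N$, such that
$$Q(z)\ge-\|z\|_\tau^2\quad\forall\,z\in L_0.\tag{4}$$

**2.2.2. Weights for the Constraints.** The next lemma replaces the number of constraints by a total weight. It is Lewis's change of density [7], written for blocks and with prescribed lower bounds on the weights.

**Lemma 2.3.** *Let $L_0\subset\mathbf R^N$ have codimension $l$, and let $b_1,\dots,b_n>0$. There exist weights $w_i\ge b_i$ with $\sum w_i\le l+\sum b_i$, and an $N$-by-$l$ matrix $\Theta$, such that*
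$$\|\Theta_i\|_F\le1,\qquad\sum w_i\Theta_i'\Theta_i=I,\qquad L_0=\Big\{z:\ \sum w_i\Theta_i'z_i=0\Big\}.\tag{5}$$

*Proof.* If $l=0$, take $w=b$ and the empty matrix $\Theta$. Otherwise write $L_0=\{z:\sum R_iz_i=0\}$, where $R=[R_1,\dots,R_n]$ has $l$ independent rows. Let $M(w)=\sum R_iR_i'/w_i$. Since $M(w)\ge RR'/\max w_i$, the function
$$\log\det M(w)+\sum w_i$$
attains its minimum on the set $\{w_i\ge b_i\ \forall i\}$.

At a minimizer put $\Theta_i=R_i'M(w)^{-1/2}/w_i$. The last two statements in (5) hold by construction. The partial derivative of the function in $w_i$ is $1-\|\Theta_i\|_F^2$. It is non-negative, and it vanishes if $w_i>b_i$. Hence $\|\Theta_i\|_F\le1$ and $w_i\le b_i+w_i\|\Theta_i\|_F^2$. Summing and using $\sum w_i\|\Theta_i\|_F^2=l$ completes the proof. □

The columns of $\Theta$ are orthonormal for $\langle\cdot,\cdot\rangle_w$, so Bessel's inequality reads
$$\Big|\sum w_i\Theta_i'h_i\Big|\le\|h\|_w\quad\forall\,h\in\mathbf R^N.\tag{6}$$

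## 3. A Gaussian Proof of an Explicit Bound

The argument of this section truncates a Gaussian vector, as in [2, 3], and uses the orthogonality idea of [10, Lemma 4.2]. The additional step is to move the truncation error into $L_0$. For $t>0$ let
$$q(t)=\Pr(|\zeta|>t),\qquad\delta(t)=\mathbf E(|\zeta|-t)_+^2=(1+t^2)q(t)-2t\phi(t).$$

**Theorem 3.1.** *Every slab program of index at most $k$ satisfies $\hat J_*\le\gamma(k)J_*$, where*
$$\gamma(k)=\inf_{t>0}\left(\frac{t+\sqrt{k(\delta(t)-q(t)^2)}}{1-q(t)}\right)^2 .$$
*Moreover, $\gamma(0)=\pi/2$, $\gamma(1)<3.22$, and $\gamma(k)\le2\log(k+1)$ for all integers $k\ge60$.*

*Proof.* Fix $t$ and abbreviate $q=q(t)$, $\delta=\delta(t)$. Let $f(u)=\max\{-t,\min\{t,u\}\}/(1-q)$. Gaussian integration by parts gives
$$\mathbf E\,\zeta(\zeta-f(\zeta))=0,\qquad\mathbf E(\zeta-f(\zeta))^2=\frac{\delta-q^2}{(1-q)^2}.\tag{7}$$
Let $g\in L$ be a centered Gaussian vector with $\mathbf EQ(g)=\hat J_*$ and $\sigma_i^2=\mathbf Eg_i^2\le1$. Put $h_i=g_i-\sigma_if(g_i/\sigma_i)$, with $h_i=0$ if $\sigma_i=0$. Each $g_j$ is a multiple of $g_i$ plus a centered variable independent of $g_i$. Thus (7) implies $\mathbf Ehg'=0$.

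Apply Lemma 2.3 to the subspace $L_0$ of (4), where now $\tau=0$, with $b_i=\epsilon/n$. Define
$$u=\sum w_i\Theta_i'h_i,\qquad z=\Theta u-h,\qquad x=g+z .$$
By (5), $z\in L_0$. Since $z$ is a linear function of $h$, it is uncorrelated with $g$. Therefore
$$\mathbf EQ(x)=\mathbf EQ(g)+\mathbf EQ(z)\ge\hat J_* .$$
Also $x=(g-h)+\Theta u$, so (5) and (6) give $\|x\|_\infty\le t/(1-q)+\|h\|_w$. By (7) and Minkowski's inequality,
$$(\mathbf E\|x\|_\infty^2)^{1/2}\le\frac{t+\sqrt{(k+\epsilon)(\delta-q^2)}}{1-q}.$$
The first claim follows from (3) as $\epsilon\to0$.

The function $t/(1-q(t))$ decreases to $\sqrt{\pi/2}$ as $t\downarrow0$, which gives $\gamma(0)$. The choice $t=1$ gives $\gamma(1)<3.22$.

For $t=2.2$ one has $q=0.0278068\ldots$ and $\delta=0.006304\ldots$, so
$$\sqrt{\gamma(k)}\le2.263+0.0765\sqrt k .$$
At $k=60$ and $k=105$ the right side is below $2.856$ and $3.047$, while $\sqrt{2\log(k+1)}$ is above $2.867$ and $3.053$. The latter function is concave in $\sqrt k$ for $k\ge1$. This settles the range $60\le k\le105$.

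For $k\ge106$ put $s=\sqrt{2\log(k+1)}$ and $t=s-2/s$, so that $t>2.4$. It suffices to show that
$$\big(s^2e^{s^2/2}\delta(t)\big)^{1/2}+s^2q(t)\le2.\tag{8}$$
At $t=2.4$ one has $s=3.0547\ldots$, $q=0.016395\ldots$ and $\delta=0.003336\ldots$, and the left side is less than $1.98$. It remains to check that both terms decrease in $s$.

The logarithmic derivative of the second term is at most $2/s-t<0$, since $q(t)\le2\phi(t)/t$. For the first term let $I_j=\int_0^\infty u^je^{-tu-u^2/2}du$. Then
$$s^2e^{s^2/2}\delta(t)=\sqrt{2/\pi}\,s^2e^{2-2/s^2}I_2,$$
and the logarithmic derivative of this expression is $(1+2/s^2)(2/s-I_3/I_2)$. The identity $jI_{j-1}=tI_j+I_{j+1}$ with $j=3,4$ yields
$$3I_2\le(t+4/t)I_3\le(t+2)I_3\le\tfrac32sI_3,$$
because $3s=2t+s+4/s\ge2t+4$. So this derivative is non-positive as well, and (8) follows. □

Taking $k=n-1$ recovers [10, Theorem 4.7], including its range $n>60$.

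## 4. Brownian Proofs of Duality Gap Bounds

In this section the Gaussian vector is built gradually, and each block is frozen when it reaches the boundary. Walks of this kind come from discrepancy theory [8], and were used for rounding semidefinite programs in [1, 4]. Here the effect of freezing is compensated inside $L_0$, and the lost variance is recovered by reweighting the paths.

Throughout, $B(s)$ is a standard Brownian motion in $\mathbf R^m$, and all integrands are progressively measurable. For a threshold $t\ge5$ let
$$\eta(s)=e^{-t^2(1-s)/8},\qquad0\le s\le1 .$$

### 4.1. Freezing the Active Constraints

**4.1.1. A Consequence of Optimality.** Program (2) is strictly feasible. By semidefinite duality there exist $\lambda_i\ge0$ such that
$$\sum\lambda_i=\hat J_*,\qquad Q(x)\le\|x\|_\lambda^2\quad\forall\,x\in L.\tag{9}$$
Let $X$ be optimal in (2). Put $U=AX^{1/2}$, so that $\|U_i\|_F\le1$, and let $\Lambda=\sum\lambda_iU_i'U_i\ge0$.

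**Lemma 4.1.** *One has $\mathrm{tr}[\Lambda]=\hat J_*$, and for all $y\in\mathbf R^m$, $z\in L$*
$$Q(Uy+z)=y'\Lambda y+2\langle Uy,z\rangle_\lambda+Q(z).\tag{10}$$

*Proof.* The form $D(x)=\|x\|_\lambda^2-Q(x)$ is non-negative on $L$. Its sum over the columns of $U$ equals
$$\mathrm{tr}[\Lambda]-\hat J_*=\sum\lambda_i(\|U_i\|_F^2-1)\le0 .$$
Hence this sum is zero, and the range of $U$ lies in the kernel of $D$. The resulting identity $D(Uy+z)=D(z)$ is (10). □

**4.1.2. Compensation in $L_0$.** The next lemma shows that a set of blocks can be frozen by giving up a number of directions which depends only on the weight of the set.

**Lemma 4.2.** *Let $w,\Theta$ satisfy (5). Let $F\subset\{1,\dots,n\}$, $W=\sum_{i\in F}w_i$ and $0<\eta\le1$. There exist an orthogonal projector $\Pi$ on $\mathbf R^m$ and a linear map $H:\mathbf R^m\to L_0$ such that, with $G=U(I-\Pi)+H$,*

(a) *$G_i=0$ for $i\in F$, and $\|G_i\|_F\le1+\eta$ for all $i$;*

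(b) *$\mathrm{rank}\,\Pi\le6W/\eta^2$;*

(c) *$\sum w_i\|H_i\|_F^2\le5W$.*

*Proof.* Put
$$T=\sum_{i\in F}w_i\Theta_i'\Theta_i,\qquad K=\sum_{i\in F}w_i\Theta_i'U_i .$$
Then $0\le T\le I$ and $\mathrm{tr}[T]\le W$. By (6), $|Ky|^2\le\sum_{i\in F}w_i|U_iy|^2$, so $\|K\|_F^2\le W$.

Let $I-\Pi$ be the orthogonal projector onto the space of those $y$ which satisfy two conditions:

- $y$ is orthogonal to the right singular vectors of $K$ with singular value above $\eta/2$;
- $Ky$ is orthogonal to the eigenvectors of $T$ with eigenvalue above $1/2$.

These amount to at most $4W/\eta^2+2W$ linear equations, which proves (b).

The matrix $K(I-\Pi)$ has norm at most $\eta/2$. Its range lies in an invariant subspace of $T$ on which $I-T$ has an inverse of norm at most $2$. Applying this inverse gives a matrix $Y$ with
$$(I-T)Y=K(I-\Pi),\qquad\|Y\|\le\eta,\qquad\|Y\|_F^2\le4W .$$
Define $H_i=-U_i(I-\Pi)$ for $i\in F$, and $H_i=\Theta_iY$ for $i\notin F$. Then
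$$\sum w_i\Theta_i'H_i=-K(I-\Pi)+(I-T)Y=0,$$
so $H$ maps into $L_0$. For $i\notin F$ one has $\|H_i\|_F\le\|\Theta_i\|_F\|Y\|\le\eta$, which gives (a). Finally, $\sum w_i\|H_i\|_F^2\le W+\|Y\|_F^2\le5W$ by (5). □

For fixed $F$, the matrices just constructed are step functions of $\eta$.

**4.1.3. The Probability of Reaching the Boundary.** The factor in front of the exponential in the next estimate affects the coefficient of $\log\log k$. The proof uses the comparison of third truncated moments due to Eaton and Pinelis (see [13]).

**Lemma 4.3.** *Let $Z(s)=\int_0^sG\,dB$ take values in $\mathbf R^r$, where $G$ is bounded. If $\int_0^{s_0}\|G\|_F^2ds\le v$ almost surely for a constant $v>0$, then for every $a>0$*
$$\Pr\Big(\max_{s\le s_0}|Z(s)|\ge a\Big)\le C\frac{\sqrt v}{a}e^{-a^2/(2v)} .$$

*Proof.* By scaling let $v=1$. One can assume $a\ge2$. Put
$$b=a-1/a,\qquad f(u)=(|u|-b)_+^3,\qquad\Psi(\theta,u)=\mathbf Ef(u+\sqrt\theta\,\zeta).$$
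Since $f$ is convex and twice continuously differentiable, $\Psi\ge f$ and $\Psi_\theta=\Psi_{uu}/2$ for $\theta\ge0$. The function $f''$ is even and convex, hence so is $\Psi_{uu}(\theta,\cdot)$. The latter is therefore non-decreasing for $u\ge0$. As $\Psi_u(\theta,0)=0$, it follows that $\Psi_u/u\le\Psi_{uu}$ for $u>0$.

Consequently $x\mapsto\Psi(\theta,|x|)$ is a $C^2$ function whose Hessian is at most $\Psi_{uu}(\theta,|x|)I$. By Itô's formula,
$$\Psi\Big(1-\int_0^s\|G\|_F^2,\ |Z(s)|\Big)$$
is a non-negative supermartingale. The maximal inequality bounds the probability in question by
$$\frac{\mathbf Ef(\zeta)}{f(a)}=2a^3\int_0^\infty u^3\phi(b+u)\,du\le\frac{12a^3\phi(b)}{b^4}.$$
Since $b\ge3a/4$ and $\phi(b)\le e\,\phi(a)$, the lemma follows. □

**4.1.4. Recovering the Lost Variance.** Removing directions from a Brownian motion lowers the mean of $y'\Lambda y$ by an amount controlled by $\|\Lambda\|_F$. The fluctuations of $y'\Lambda y$ are also of order $\|\Lambda\|_F$. A bounded reweighting can therefore offset the loss, whatever the spectrum of $\Lambda$.

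**Lemma 4.4.** *Let $\Lambda\ge0$ and $\mathrm{tr}[\Lambda]=1$. Let $y(s)=\int_0^s(I-\Pi)\,dB$, where $\Pi(s)$ is a process of orthogonal projectors such that*
$$\mathbf E\,\mathrm{rank}\,\Pi(s)\le\big(t^2\eta(s)/192\big)^2\quad\forall\,s\in[0,1].\tag{11}$$
*Then there is a random variable $\psi\in[0,2]$ with $\mathbf E\psi=1$ and*
$$\mathbf E[\psi\,y(1)'\Lambda y(1)]\ge1-e^{-t^2/32}.$$

*Proof.* Write $|y|_\Lambda^2=y'\Lambda y$, $\sigma=\|\Lambda\|_F\le1$ and $\ell(s)=\mathbf E\,\mathrm{tr}[\Lambda\Pi(s)]$. Since $0\le\mathrm{tr}[\Lambda\Pi]\le\sigma\sqrt{\mathrm{rank}\,\Pi}$, condition (11) gives $\ell(s)\le\sigma t^2\eta(s)/192$. Hence
$$\int_0^1\ell\,ds\le\frac\sigma{24},\qquad\mathbf E|B(\tfrac12)-y(\tfrac12)|_\Lambda^2=\int_0^{1/2}\ell\,ds\le\frac{e^{-t^2/16}}{24}.\tag{12}$$

Let $\xi=|B(\frac12)|_\Lambda^2-\frac12$. Diagonalizing $\Lambda$ shows that $\mathbf E\xi=0$, $\mathbf E\xi^2=\sigma^2/2$ and
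$$\mathbf E\xi^4=3(\mathbf E\xi^2)^2+3\,\mathrm{tr}[\Lambda^4]\le15(\mathbf E\xi^2)^2 .$$
By Hölder's inequality, $\mathbf E|\xi|\ge(\mathbf E\xi^2)^{3/2}(\mathbf E\xi^4)^{-1/2}\ge\sigma/6$. Define
$$\psi=1+\tfrac12(\mathrm{sgn}\,\xi-\mathbf E\,\mathrm{sgn}\,\xi).$$
Then $\psi\in[0,2]$, $\mathbf E\psi=1$ and $\mathbf E\psi\xi\ge\sigma/12$.

The inequality $|y|_\Lambda^2\ge|B|_\Lambda^2-2|B|_\Lambda|B-y|_\Lambda$, together with (12) and the Cauchy–Schwarz inequality, gives
$$\mathbf E\big[\psi|y(\tfrac12)|_\Lambda^2\big]\ge\frac12+\frac\sigma{12}-e^{-t^2/32}.$$
Since $\psi$ is determined at time $1/2$, Itô's formula and (12) give
$$\mathbf E\big[\psi\big(|y(1)|_\Lambda^2-|y(\tfrac12)|_\Lambda^2\big)\big]=\mathbf E\Big[\psi\int_{1/2}^1(1-\mathrm{tr}[\Lambda\Pi])\,ds\Big]\ge\frac12-\frac\sigma{12}.$$
Adding the last two inequalities proves the lemma. □

### 4.2. The Duality Gap to Second Order

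**4.2.1. The Upper Bound.**

**Theorem 4.5.** *There is an absolute constant $C$ with the following properties.*

(a) *If program (1) has type $(k,\beta)$, where $k,\beta\ge16$, then*
$$\hat J_*\le\big(\max\{2\log k-5\log\log k,\ \ 2\log\beta-\log\log\beta\}+C\big)J_* .$$
*In particular, $\hat J_*\le(\rho_1(k)+C)J_*$ if the index is at most $k$ and $k\ge16$.*

(b) *If $n\ge16$, then $\hat J_*\le(\rho_1(n)+C)J_*$ for arbitrary block sizes $r_i$.*

*Proof.* Scale $P$ so that $\hat J_*=1$.

(a) Let $L_0$ and $\tau$ be as in (4). Put
$$t^2=\max\{\rho_1(k),\rho_2(\beta)\}+C_0,$$
where $C_0\ge25$ is a large absolute constant. The constants $C$ below do not depend on $C_0$.

*The weights.* Apply Lemma 2.3 with $b_i=t^4(t^2\lambda_i+\tau_i+1/n)$. Since $\|Uy\|_\lambda^2=y'\Lambda y$, one has
$$2\langle Uy,z\rangle_\lambda\ge-t^{-2}y'\Lambda y-t^2\|z\|_\lambda^2 .$$
Hence (4) and (10) imply
$$Q(Uy+z)\ge(1-t^{-2})\,y'\Lambda y-t^{-4}\|z\|_w^2\quad\forall\,y\in\mathbf R^m,\ z\in L_0.\tag{13}$$
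Define $\epsilon=t^{-5}e^{-t^2/2}\sum w_i$. Since $\sum w_i\le k+t^4(t^2+\beta+1)$,
$$\epsilon\le(kt^{-5}+\beta t^{-1}+2t)\,e^{-t^2/2}.$$
For large $C_0$ one has $t^2\ge\max\{\log k,\log\beta,C_0\}$. The definition of $t$ then gives $\epsilon\le2e^{-C_0/2}+2te^{-t^2/2}$. Thus $\epsilon\to0$ as $C_0\to\infty$, uniformly in all the data. In particular, one can assume $\epsilon\le1$.

*The process.* Starting from $y(0)=0$ and $z(0)=0$, let
$$dy=(I-\Pi(s))\,dB,\qquad dz=H(s)\,dB,\qquad x=Uy+z .$$
Here $\Pi(s),H(s)$ are the matrices of Lemma 4.2 for $\eta=\eta(s)$ and
$$F=F_s=\Big\{i:\ \max_{u\le s}|x_i(u)|\ge t\Big\}.$$
As long as $F_s$ does not change, the coefficients are fixed step functions of time. The process is therefore defined recursively through at most $n$ stopping times. It is continuous, and $z(s)\in L_0$. By Lemma 4.2(a), a block stops moving once its length reaches $t$. Hence $\|x(1)\|_\infty\le t$.

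*The frozen weight.* Lemma 4.3 applies to $x_i$ on $[0,s]$ with $v=s+24/t^2\le2$, because
$$\int_0^s(1+\eta)^2\le s+3\int_0^1\eta\le v .$$
Using $1/v\ge2-v=1+(1-s)-24/t^2$, one obtains
$$\Pr(i\in F_s)\le Ct^{-1}e^{-t^2/2}\eta(s)^4.\tag{14}$$
The expected weight of $F_s$ is thus at most $C\epsilon t^4\eta(s)^4$. Parts (b) and (c) of Lemma 4.2 give
$$\mathbf E\,\mathrm{rank}\,\Pi(s)\le C\epsilon t^4\eta(s)^2,\qquad\mathbf E\|z(1)\|_w^2\le C\epsilon t^4\int_0^1\eta^4ds\le Ct^2 .$$

*Conclusion.* For large $C_0$ the first of these estimates implies (11). Let $\psi$ be given by Lemma 4.4. By (3) and (13),
$$t^2J_*\ge\mathbf E[\psi Q(x(1))]\ge(1-t^{-2})(1-e^{-t^2/32})-2t^{-4}\mathbf E\|z(1)\|_w^2\ge1-\frac C{t^2}.$$
Choose $C_0$ to be also at least twice this last constant $C$. Then $1/J_*\le t^2+2C$, as required. The statement about the index is the case $\beta=16$, with a larger constant.

(b) Put $t^2=\rho_1(n)+C_0$ and $\epsilon=nt^{-5}e^{-t^2/2}$. As before, $\epsilon\le e^{-C_0/2}$ for large $C_0$. This time let $dy=(I-\Pi)dB$ and $x=Uy$. Let $s_i$ be the first time at which $|x_i|=t$, and let $F_s=\{i:s_i\le s\}$. Take $\Pi(s)$ to be the orthogonal projector onto the span of the vectors $U_i'x_i(s_i)$, $i\in F_s$.

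Estimate (14) holds with the same proof, so
$$\mathbf E\,\mathrm{rank}\,\Pi(s)\le\mathbf E|F_s|\le C\epsilon t^4\eta(s)^4 .$$
Hence Lemma 4.4 applies for large $C_0$.

Let $\Delta_i=x_i(1)-x_i(\min\{s_i,1\})$. After time $s_i$ the increments of $x_i$ are orthogonal to $x_i(s_i)$. Therefore $|x_i(1)|^2\le t^2+|\Delta_i|^2$.

For an integral $Z=\int G\,dB$ with $\|G\|_F\le1$, the drifts of $|Z|^2$ and $|Z|^4$ are at most $1$ and $6|Z|^2$. Applying this from time $s_i$ onwards gives $\mathbf E|\Delta_i|^4\le3\mathbf E(1-s_i)_+^2$. Thus
$$\Big(\mathbf E\max_i|\Delta_i|^2\Big)^2\le\sum_i\mathbf E|\Delta_i|^4\le6\int_0^1(1-s)\,\mathbf E|F_s|\,ds\le C .$$
By (10), $Q(x)=y'\Lambda y$. Lemma 4.4 and (3) now yield
$$1-e^{-t^2/32}\le J_*\,\mathbf E\big[\psi\|x(1)\|_\infty^2\big]\le(t^2+C)J_*,$$
which proves (b). □

**4.2.2. The Grothendieck Inequality on Subspaces.** A bilinear form may have many negative eigenvalues, but the parameter $\beta$ absorbs all of them.

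**Corollary 4.6.** *Let $L_1\subset\mathbf R^{n_1}$ and $L_2\subset\mathbf R^{n_2}$ be subspaces whose codimensions add up to at most $k$, where $k\ge16$. Let $b$ be a bilinear form on $L_1\times L_2$ with $|b(x,y)|\le\|x\|_\infty\|y\|_\infty$. Then*
$$\sum_jb(x^j,y^j)\le2\log k-5\log\log k+C$$
*for all finite families $x^j\in L_1$, $y^j\in L_2$ such that $\sum_j(x_i^j)^2\le1$ and $\sum_j(y_i^j)^2\le1$ for every coordinate $i$.*

*Proof.* Consider the slab program on $L=L_1\times L_2$ with $Q(x,y)=b(x,y)$. Here $J_*\le1$, and the sum in question is at most $\hat J_*$. Replacing $y$ by $-y$ in (9) gives $Q\ge-\|\cdot\|_\lambda^2$ on $L$. So the program has type $(k,1)$, and Theorem 4.5(a) applies. □

**4.2.3. Even-Cyclic Matrices.** A symmetric matrix $P_0$ is *even-cyclic* if it has zero diagonal and its non-zero entries define a bipartite graph. By [10, Theorem 4.5], the gap on a hypercube is bounded when $P-P_0\ge0$. Negative eigenvalues can now be allowed.

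**Corollary 4.7.** *If $P-P_0$ has at most $k$ negative eigenvalues for some even-cyclic $P_0$, where $k\ge16$, then the hypercube program satisfies $\hat J_*\le(\rho_1(k)+C)J_*$.*

*Proof.* Let $S$ be a diagonal matrix of signs with $SP_0S=-P_0$. Let $V$ be a subspace of codimension at most $k$ on which $P-P_0$ is non-negative. For $z\in V\cap SV$, inequality (9) gives
$$z'Pz\ge z'P_0z=-(Sz)'P_0(Sz)\ge-(Sz)'P(Sz)\ge-\|z\|_\lambda^2 .$$
Hence the program has type $(2k,1)$. Since $\rho_1(2k)\le\rho_1(k)+2\log2$, Theorem 4.5(a) gives the claim. □

**4.2.4. Lower Bounds.** The examples below adapt known constructions, and are included to show how sharp Theorem 4.5 is. Part (a) is the covering example of [10, Theorem 4.8], with the choice of dimension used in [15, Section 5]. Part (b) uses a Davie–Reeds form, as in [5].

**Theorem 4.8.** (a) *For every integer $k\ge16$ there exist a slab program with $P=I$ and a hypercube program, each with $k$ constraints and hence of index less than $k$, such that*
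$$\hat J_*\ge(\rho_1(k)-2\log\log\log k-C)J_* .$$

(b) *For every $\beta\ge16$ there exists a hypercube program of type $(0,\beta)$ with $\hat J_*\ge(\rho_2(\beta)-C)J_*$.*

*Proof.* It suffices to treat large $k$ and $\beta$. For large $t$ let $m=\lceil t^4\rceil$ and $t_1=t-1/t$. If $a$ is uniform on the unit sphere of $\mathbf R^m$ and $|v|=1$, then $\sqrt m\,a'v$ has density $c_m(1-u^2/m)^{(m-3)/2}$, where $c_m\to(2\pi)^{-1/2}$. On $[t,t+1/t]$ this density is at least $c\exp(-u^2/2-u^4/(2m))$. Hence
$$p_t:=\Pr(\sqrt m\,a'v\ge t)\ge ct^{-1}e^{-t^2/2}.$$
Fix a $(t\sqrt m)^{-1}$-net of the sphere with at most $(3t\sqrt m)^m$ points. If $\sqrt m\,a'v\ge t$ at a net point, then $\sqrt m\,a'v\ge t_1$ at all points within distance $(t\sqrt m)^{-1}$ of it.

(a) Let $t^2=\rho_1(k)-2\log\log\log k-C_1$. If the constant $C_1$ is large enough, then $kp_t>m\log(3t\sqrt m)$. A union bound over the net shows that, with positive probability, independent uniform vectors $a_1,\dots,a_k$ satisfy
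$$\max_i|a_i'v|\ge t_1|v|/\sqrt m\quad\forall\,v\in\mathbf R^m .$$
For $A_i=a_i'$ and $P=I$ this gives $J_*\le m/t_1^2$, while $X=I$ shows that $\hat J_*\ge m$. The ratio is at least $t^2-2$.

To obtain a hypercube program, let $\Pi_L$ be the orthogonal projector of $\mathbf R^k$ onto $L$, and use the form $Q(\Pi_Lx)-R|x-\Pi_Lx|^2$. Its relaxed maximum is at least $m$. By compactness, its maximum over the cube tends to the previous $J_*$ as $R\to\infty$.

(b) Let $t^2=\rho_2(\beta)-C_1$, with $C_1$ so large that $p_t\ge2/\beta$. Take as $a_1,\dots,a_n$ the columns of sufficiently many independent Haar orthogonal matrices. Apply the law of large numbers at each net point. It gives a realization in which, for every unit $v$, at least $n/\beta$ indices satisfy $\sqrt m\,a_i'v\ge t_1$.

Equip $\mathbf R^n$ with the norm $\|x\|_2=|x|/\sqrt n$, and let $V$ consist of the vectors $(a_i'v)_{i\le n}$. Such a vector has norm $|v|/\sqrt m$. Denote by $\bar x$ the orthogonal projection of $x$ onto $V$, and put
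$$Q(x)=\|\bar x\|_2^2-\beta\|x-\bar x\|_2^2 .$$
The matrix $X=(a_i'a_j)$ gives $\hat J_*\ge1$. The choice $\tau_i=\beta/n$ then shows that the program has type $(0,\beta)$.

Let $\|x\|_\infty\le t_1$ and $\sigma=\|\bar x\|_2$. If $\sigma\le1$, then $Q(x)\le1$. If $\sigma>1$, at least $n/\beta$ entries of $\bar x$ are at least $\sigma t_1$, so
$$Q(x)\le\sigma^2-t_1^2(\sigma-1)^2\le\frac{t_1^2}{t_1^2-1}.$$
Therefore $J_*\le1/(t_1^2-1)$, and the ratio is at least $t^2-3$. □

**4.2.5. Discussion.** By Theorems 4.5 and 4.8, the supremum of $\hat J_*/J_*$ over programs of index at most $k$ equals
$$2\log k-5\log\log k+O(\log\log\log k)\qquad(k\to\infty).$$
The same formula gives the best constant in Corollary 4.6. For the lower bound, polarize the positive definite form in Theorem 4.8(a) with $\lfloor k/2\rfloor$ constraints. For programs of type $(k,\beta)$ with $k\ge16$ and $\beta\ge\max\{16,k/\log^2k\}$, the worst ratio is $\rho_2(\beta)+O(1)$.

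Whether the triple logarithm is needed is not decided here. It enters through the covering in Theorem 4.8(a), whose density is of order $m\log m$. Coverings of density $O(m)$ by the same caps would remove it. The corresponding gap between the orders $m$ and $m\log m$ for coverings by Euclidean balls is a classical problem, discussed in [9].
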